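\documentclass[prb,preprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}

\title{A Sharp Trade-off Between Size Bias and the Alabama Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A ``family'' is a set of states whose quotas have the same integer part. Hyman and Tideman showed that each family can be kept within half a seat of its divisor-method quota with no Alabama paradox. We find the cost of extending such a guarantee to the small states as a whole. Fix $B\ge 1/2$, and require that, at every House size and for every $f$, the families up to $f$ together receive within $B$ seats of their quota. For a large number $n$ of states with distinct populations of comparable size, the least possible number of seats that states lose per seat added to the House, averaged over House sizes, is of order $n^{1/\lfloor 2B\rfloor}$. If an average loss of $r$ seats is tolerated, the least $B$ that can be guaranteed for all populations is $(\frac12+o(1))\log n/\log r+O(1)$ as $r\to\infty$, uniformly in $n$. The same formula extends Schmidt's theorem on irregularities of distribution to point sets with integer weights of both signs.
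\end{abstract}

\maketitle

\section{Introduction}
Two complaints recur in the history of congressional apportionment. One is that a method favors the small states over the large ones, or the reverse. The other is that a method takes a seat from a state when the House grows, which is the Alabama paradox \cite{BY}. Ross Hyman and Nicolaus Tideman \cite{HT} addressed both by grouping states into families and rounding each family's total quota to the nearest integer. Their method, Webster for families, misses no family's quota by more than half a seat and is immune to the Alabama paradox. However, the small states make up many families, and the errors of those families can all point the same way.

We ask how far the guarantee can be extended. We call the largest error in the combined seats of the families up to some size the ``size bias'' of an apportionment. We call the long-run average number of seats lost per seat added the ``Alabama rate'' of a method. For a large number $n$ of states with distinct populations of comparable size, the best rate depends on the permitted bias in steps. A size bias of half a seat requires a rate of order $n$, and so does a size bias of $0.99$ seats. At exactly one seat the best rate drops to order $n^{1/2}$, at one and a half seats it drops to order $n^{1/3}$, and so on. We also find the least size bias that can be guaranteed at any large rate, including its leading constant.

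In sections \ref{history} and \ref{defs} we review earlier work and state these two results. In sections \ref{runners} and \ref{lower} we prove a lower bound that applies to every method. In sections \ref{repair} and \ref{chambers} we match it for fixed size bias, and in sections \ref{schedules}--\ref{curve} we match it for large rates and apply it to point sets. In section \ref{newstates} we show that, at a fixed divisor, the worst case of the New States paradox has no such steps.

\section{A Brief History of Paradox and Discrepancy.}\label{history}
The Alabama paradox takes its name from calculations with Hamilton's method after the census of 1880. Divisor methods avoid it, as does the quota method of Michel Balinski and H.~Peyton Young, which keeps each individual state within one seat of its quota \cite{BY}. Svante Janson and Svante Linusson \cite{JL} measured the paradox by averaging over House sizes, as we do. They found that the Alabama rate of Hamilton's method is less than $1/e$ when the populations are linearly independent over the rationals. Bias between small and large states has usually been studied as an expected value \cite{BY,SPDD}. The impartial methods of Hyman and Tideman control it in each single apportionment. They showed by example that one way of merging families into larger groups brings the paradox back \cite{HT}.

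Handing out seats one at a time resembles placing points one at a time in the unit interval. Wolfgang Schmidt \cite{Schmidt} proved that, at some stage in the placing of $N$ points, the count in some interval $[0,x)$ is wrong by at least a constant times $\log N$. Van der Corput's sequence attains this order. The best constant lies between $0.064$ and $0.223$; see Larcher \cite{Larcher}. Schmidt's points are never removed, so his theorem corresponds to an Alabama rate of zero, and we claim no novelty for that case. Smirnov and Vershynin \cite{SV} determined how many points must be moved to improve one random sample, and Gupta and coauthors \cite{Gupta} studied the balancing of vectors when earlier decisions can be revised. We know of no earlier determination of the trade-off in Schmidt's problem when points can be moved at every stage.

Several of our tools have precedents. Our lower bound accumulates the range of the error over a sequence of scales, as in the proofs of Schmidt's theorem by Liardet and by Tijdeman and Wagner \cite{TW,Larcher}. Its use of short periods in which little can change recalls the argument of Fredman and Saks for data structures \cite{FS}. What we add is a gain of almost one full seat at each scale, which locates the steps exactly. Our constructions use the rounding of cumulative quotas, as in Grimmett's lottery \cite{Grimmett}, and the rebuilding by digits of Bentley and Saxe \cite{BS}. The product in section \ref{schedules} extends to matrices with negative entries a product of permutations used by Faure \cite{Faure}. Our use of Ramsey's theorem is like that of Berger and coauthors for assigning workers to tasks \cite{Berger}.

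\section{Size Bias and the Alabama Rate.}\label{defs}
A census is a list of $n\ge2$ populations $0<v_1\le\dots\le v_n$ with total $v_T$. A method assigns to each census and each House size $H$ nonnegative integers $s_c(H)$ with sum $H$. Unless we say otherwise, the quota of state $c$ is $q_c=v_c/D$ with $D=v_T/H$. A method stays within quota if always $\lfloor q_c\rfloor\le s_c\le\lceil q_c\rceil$. It preserves order if a larger state never has fewer seats than a smaller one. We write $[y]=\lfloor y+1/2\rfloor$ for the integer nearest to $y$.

The $f$ family consists of the states with $\lfloor q_c\rfloor=f$. Its total quota is $Q_f$ and its total number of seats is $S_f$. The size bias of an apportionment is
\begin{equation}
\max_f\Bigl|\sum_{f'\le f}(S_{f'}-Q_{f'})\Bigr|.
\end{equation}
We call the numbers $X_k=(v_1+\dots+v_k)/v_T$, for $0\le k\le n$, the cuts. The cumulative error at cut $k$ is
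\begin{equation}\label{Ek}
E_k(H)=s_1(H)+\dots+s_k(H)-HX_k .
\end{equation}
The size bias is at most $\max_k|E_k|$. The two are equal when every state is alone in its family, which is the case for all large $H$ if the populations are distinct.

Webster for families can have a large size bias. Let $n$ be even, with $q_c=c+0.49$ for $c\le n/2$ and $q_c=c+0.51$ for $c>n/2$. Each state is its own family, and the smaller half of the states is short by $0.245n$ seats.

The obvious remedy is cumulative rounding, which gives the first $k$ states $[HX_k]$ seats in all and has size bias at most $1/2$. Consider populations 11, 24, and 65. At $H=13$ the cumulative quotas are 1.43, 4.55, and 13, so the states receive 1, 4, and 8 seats. At $H=14$ the cumulative quotas are 1.54, 4.90, and 14, so the states receive 2, 3, and 9 seats. The second state has lost a seat.

The loss in the step from $H$ to $H+1$ is $\sum_c\max(s_c(H)-s_c(H+1),0)$. The Alabama rate of a method for a census is the upper limit, as $K\to\infty$, of the average loss over the first $K$ steps. The movement in a step is $\sum_c|s_c(H+1)-s_c(H)|$. Since one seat is added, the movement is one more than twice the loss.

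A census with one giant state and many tiny ones behaves like a census with few states, so a lower bound needs an effective number of states. We use $m=v_T/v_k$, where $k$ is the state with $X_{k-1}\le1/2<X_k$. Thus $1/m$ is the population share of the state in which the median person lives. If the populations are within a fixed factor of each other, then $m$ is at least a constant times $n$. The same is true, with probability one for all large $n$, of populations drawn independently from a density with finite mean, such as a lognormal density. This is because, by the law of large numbers, the states below a suitable fixed size eventually hold more than half of the people.

\medskip
\noindent\textbf{Theorem 1.} \emph{Fix $B\ge1/2$ and let $d=\lfloor 2B\rfloor$.}

\emph{(a) There is a method that stays within quota, preserves order, always has size bias at most $B$, and has Alabama rate at most $d\lceil n^{1/d}\rceil+4$ for every census of $n$ states.}

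\emph{(b) There is a constant $C_B>0$ such that, for every census with distinct populations, every method whose size bias is at most $B$ at all large House sizes has Alabama rate at least $C_B\,m^{1/d}-1$.}
\medskip

Table \ref{steps} shows the resulting steps.

\begin{table}[!ht]
\centering
\caption{The least Alabama rate for fixed $B$ and large $n$, when the populations are distinct and $m$ is of order $n$.}
\begin{tabular}{c c}
Permitted size bias & Order of the least rate\\
\hline
$0.5\le B<1$ & $n$\\
$1\le B<1.5$ & $n^{1/2}$\\
$1.5\le B<2$ & $n^{1/3}$\\
$2\le B<2.5$ & $n^{1/4}$\\
\end{tabular}
\label{steps}
\end{table}

We can also fix the rate and minimize the bias. Let $B(n,r)$ be the infimum of the numbers $B$ for which some method has, for every census of $n$ states, Alabama rate at most $r$ and size bias at most $B$ at every House size.

\medskip
\noindent\textbf{Theorem 2.} \emph{There is a constant $r_0$ such that, for all $r\ge r_0$ and $n\ge2$,}
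\begin{equation}\label{main}
B(n,r)=\left(\frac12+O\Bigl(\frac{\log\log r}{\log r}\Bigr)\right)\frac{\log n}{\log r}+O(1),
\end{equation}
\emph{with absolute implied constants. The upper bound is attained by a method that stays within quota and preserves order.}

\section{Runners on a Circular Track.}\label{runners}
Because seats are integers, no method has any control over the fractional part of $E_k$. It moves like a runner with speed $X_k$ on a circular track of length one. Many runners with different speeds are usually spread around most of the track, and then the errors must differ by nearly a whole seat. The precise statement is as follows.

\emph{Let $a$ be a positive integer and $W$ a time interval of length $T$. Let $z_1(t),\dots,z_{a^2}(t)$ be piecewise continuous functions on $W$ such that $z_i(t)+tx_i$ is always an integer, where the speeds $x_i$ differ pairwise by at least $a/T$. Then, with angle brackets denoting the average over $W$,}
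\begin{equation}\label{track}
\bigl\langle\max_i z_i-\min_i z_i\bigr\rangle\ge1-\frac3a .
\end{equation}

To see this, attach to each runner the arc $[z_i,z_i+1/a)$ modulo 1, and let $G(\theta,t)$ be the number of arcs covering the point $\theta$ at time $t$. Then $\int_0^1G\,d\theta=a$. The overlap of arcs $i$ and $j$ is a nonnegative function of $t(x_i-x_j)$ with period 1 and mean $1/a^2$. For $i\ne j$ at least $a$ full periods fit in $W$, so the average overlap is at most $(1+1/a)/a^2$. Therefore
\begin{equation}
\Bigl\langle\int_0^1G^2\,d\theta\Bigr\rangle\le a+a^4\,\frac{1+1/a}{a^2}=a^2+2a .
\end{equation}
By the Cauchy--Schwarz inequality, the average length of track covered is at least $a^2/(a^2+2a)\ge1-2/a$. The length covered is never more than $\max_i z_i-\min_i z_i+1/a$, and Eq.~(\ref{track}) follows.

\section{A Lower Bound for Every Method.}\label{lower}
Suppose that the seats of a block of consecutive states do not change for a while. The cumulative errors in that block then move almost rigidly, and the whole block acts as one runner. If the errors within each of many such blocks already range over $j$ seats, the errors in their union will range over nearly $j+1$ seats. Repeating this at $d$ scales gives the following bound.

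\emph{Let $a\ge8$, $\rho\ge1$, and $d\ge0$ be integers, and put $R=a^6\rho$ and $L=a^5R^d$. Suppose that $m\ge2a^3R^d$. Let $s(H^*),\dots,s(H^*+L)$ be any integer vectors with total movement at most $\rho L$, and define $E_k$ by Eq.~(\ref{Ek}). Then}
\begin{equation}\label{spread}
\frac1L\sum_{H=H^*}^{H^*+L-1}\Bigl(\max_{X_k<1/a}E_k(H)-\min_{X_k<1/a}E_k(H)\Bigr)\ge(d+1)\Bigl(1-\frac8a\Bigr).
\end{equation}

For the proof we let time be continuous. For real $t$ in $[H^*,H^*+L)$ put
\begin{equation}
E_k(t)=s_1(\lfloor t\rfloor)+\dots+s_k(\lfloor t\rfloor)-tX_k ,
\end{equation}
so that $E_k(t)+tX_k$ is an integer. For $0\le j\le d$, divide $[0,1/a)$ into $R^{d-j}$ equal half-open intervals, which we call the segments of level $j$. The spread $\omega(I,t)$ of a segment $I$ is the largest minus the smallest value of $E_k(t)$ over the cuts $X_k$ in $I$. Let $\Omega_j$ be the average spread over all segments of level $j$ and all times.

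We begin with level 0. By the definition of $m$, every half-open interval of length at least $1/m$ in $[0,1/2]$ contains a cut. Divide a segment of level 0 into $2a^2$ cells of length $1/(2a^3R^d)\ge1/m$, and take one cut from every other cell. This gives $a^2$ cuts whose pairwise distances are at least $1/(2a^3R^d)\ge a/L$. By Eq.~(\ref{track}),
\begin{equation}\label{base}
\Omega_0\ge1-\frac3a .
\end{equation}

Now let $1\le j\le d$, and divide time into $R^j$ half-open windows of length $T=a^5R^{d-j}$. The segments of level $j-1$ have length $\ell=R^{j-1-d}/a$, so $T\ell=1/(a^2\rho)$. We say that such a segment $I$ is quiet in a window $W$ if no state $c$ with $X_c\in I$ changes its number of seats during $W$. In that case the difference between the errors at any two cuts of $I$ varies by at most $T\ell\le1/a^2$ during $W$, and so does the spread of $I$. There are $R^{d+1}$ pairs $(I,W)$, and the total movement is at most $\rho L=R^{d+1}/a$. So at most a fraction $1/a$ of the pairs are not quiet.

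Fix a window $W$, beginning at time $t_0$, and a segment $J$ of level $j$. From the $R$ segments of level $j-1$ in $J$ we select leaders as follows. Among the quiet segments not yet struck out, select one with the largest spread at time $t_0$. Strike it out, along with the nearest $a^3\rho$ segments on each side of it in $J$. Continue until there are $a^2$ leaders or no quiet segment remains. At most $a^2(2a^3\rho+1)\le3R/a$ segments are struck out. We call $(I,W)$ a good pair if $I$ is quiet and was not struck out. Taken over all $J$ and $W$, at least a fraction $1-4/a$ of the pairs are good.

Suppose that $(I,W)$ is good and $I\subset J$. Then all $a^2$ leaders were selected, and each has spread at least $\omega(I,t_0)$ at time $t_0$. In the $i$th leader, fix a cut where the error is largest at $t_0$ and a cut where it is smallest at $t_0$. Call the errors at these two cuts $z_i(t)$ and $y_i(t)$. Since $I$ and the leaders are quiet,
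\begin{equation}
z_i(t)-y_i(t)\ge\omega(I,t_0)-\frac1{a^2}\ge\omega(I,t)-\frac2{a^2}
\end{equation}
for every $i$ and every $t\in W$. Applying this to the leader with the smallest $z_i(t)$, we obtain
\begin{equation}
\omega(J,t)\ge\max_iz_i(t)-\min_iy_i(t)\ge\max_iz_i(t)-\min_iz_i(t)+\omega(I,t)-\frac2{a^2}.
\end{equation}
Cuts in different leaders are at least $a^3\rho\ell=a/T$ apart, so Eq.~(\ref{track}) applies to the $z_i$. The average of $\omega(J,t)-\omega(I,t)$ over $W$ is therefore at least $1-3/a-2/a^2\ge1-4/a$. For a pair that is not good, this difference is still nonnegative, because $I\subset J$. Averaging over all pairs gives
\begin{equation}\label{step}
\Omega_j-\Omega_{j-1}\ge\Bigl(1-\frac4a\Bigr)^2\ge1-\frac8a .
\end{equation}
The only segment of level $d$ is $[0,1/a)$, and replacing $t$ by $\lfloor t\rfloor$ changes its spread by at most $1/a$. So Eqs.~(\ref{base}) and (\ref{step}) imply Eq.~(\ref{spread}).

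Consider now a census with distinct populations, and a method with Alabama rate at most $r$ and size bias at most $B$ at all large House sizes. Put $\rho=\lfloor2r\rfloor+2$. This exceeds $2r+1$, so there are arbitrarily late runs of $L$ steps with total movement at most $\rho L$. In a late enough run every state is alone in its family, and every $E_k$ lies in $[-B,B]$. Hence
\begin{equation}\label{key}
2B\ge(d+1)\Bigl(1-\frac8a\Bigr)\qquad\text{whenever}\qquad 2a^3(a^6\rho)^d\le m .
\end{equation}

For Theorem 1(b), take $d=\lfloor2B\rfloor$ and choose $a$, depending only on $B$, so large that the first inequality in Eq.~(\ref{key}) is false. The second must then be false as well, so
\begin{equation}
r\ge\frac\rho2-1>\frac1{2a^6}\Bigl(\frac m{2a^3}\Bigr)^{1/d}-1 .
\end{equation}

For the lower bound in Theorem 2, take the census $v_c=n+c$, for which $m\ge3n/4$, and let $a=\lceil\log r\rceil$. Using the largest $d$ allowed in Eq.~(\ref{key}), and $8a^3/3\le R$, we find
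\begin{equation}\label{lowcurve}
2B\ge\Bigl(1-\frac8a\Bigr)\Bigl(\frac{\log n}{\log R}-1\Bigr).
\end{equation}
If no $d\ge0$ is allowed, the right side is not positive and the inequality still holds. Since $\log R=\log r+O(\log\log r)$, this is the lower bound in Eq.~(\ref{main}).

Hyman and Tideman allow the divisor to differ from $v_T/H$. That freedom does not help here. If a method chooses a divisor $D$ for each $H$ and has size bias at most $B$ for the quotas $v_c/D$, then $|v_T/D-H|\le B$. Changing to these quotas alters the spread in Eq.~(\ref{spread}) by at most $B/a$. So Eq.~(\ref{key}) holds with $(2+1/a)B$ in place of $2B$, and both lower bounds follow as before.

\section{Staying Within Quota.}\label{repair}
Our constructions control cumulative errors, but they may give an individual state too many seats, too few, or even a negative number. This can be repaired at a small cost.

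\emph{Suppose that integer vectors $s(H)$ with sum $H$ have $|E_k(H)|\le B$ for all $k$ and $H$, and have Alabama rate at most $r$. Then there are apportionments that stay within quota, preserve order, have size bias at most $B$, and have Alabama rate at most $r+4$.}

To trim state $c$ is to replace $s_c$ by the nearest point $\kappa(s_c)$ of the interval from $\lfloor q_c\rfloor$ to $\lceil q_c\rceil$, and to pass the difference $s_c-\kappa(s_c)$ to a neighbor. We first trim states $1,\dots,n-1$ in that order, each passing to the next larger state. We then trim states $n,\dots,2$, each passing to the next smaller state.

Afterwards only state 1 could be outside its interval. If it were above, then a positive amount would have been passed at every stage of the second sweep. Every other state would be at its upper quota, and the total would exceed $H$. For the same reason state 1 cannot be below its interval. So the result stays within quota.

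A trim changes the cumulative error at only one of the two ends of state $c$. The new value of $s_c-q_c$ lies between zero and the old value. So the new cumulative error lies between its old value and the cumulative error at the other end of the state, and all $E_k$ remain in $[-B,B]$.

Next we compare the trims at $H$ and $H+1$, measuring the distance between vectors by the sum of absolute differences. For a fixed interval, both $\kappa(x)$ and $x-\kappa(x)$ are nondecreasing, so trimming two vectors does not increase their distance. Moving an endpoint of the interval by one changes the result of a trim by at most 2. Each state is trimmed at most twice, and in the long run the numbers $\lfloor q_c\rfloor$ and $\lceil q_c\rceil$ of all the states increase by a total of 2 per step. The average movement therefore grows by at most 8, and the Alabama rate by at most 4.

Finally, we sort the seat numbers into increasing order. Members of the $f$ family have $f$ or $f+1$ seats, so the whole vector can be sorted by sorting within families, and each $S_f$ is unchanged. States with quota exactly $f$ come first in their family and still have $f$ seats, so the result stays within quota. Sorting two vectors does not increase their distance, so the rate does not grow.

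\section{Apportionment by Chambers.}\label{chambers}
A House of 435 seats can be treated as three chambers, with 400, 30, and 5 seats. If each chamber is apportioned by cumulative rounding, the size bias of the whole House is at most $3/2$. As the House grows, the small chamber is reapportioned often but has few seats to lose, and the large chamber is reapportioned rarely. In the example of section \ref{defs}, dividing 13 seats into chambers of 12 and 1 gives the states 1, 3, and 9 seats. The size bias is 0.55, and no state loses a seat on passing to a single chamber of 14.

In general, let $d=\lfloor2B\rfloor$ and $b=\lceil n^{1/d}\rceil$, and write $H=h_0+\dots+h_{d-1}$. For $j<d-1$, the chamber size $h_j$ is $b^j$ times the corresponding base-$b$ digit of $H$. The last chamber holds the rest, which is a multiple of $b^{d-1}$. State $c$ receives
\begin{equation}
s_c(H)=\sum_{j=0}^{d-1}\bigl([h_jX_c]-[h_jX_{c-1}]\bigr)
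\end{equation}
seats. Each cumulative error is a sum of $d$ rounding errors, so $|E_k|\le d/2\le B$.

For $j<d-1$, chamber $j$ changes once every $b^j$ steps and has fewer than $b^{j+1}$ seats. It contributes at most $b$ to the Alabama rate. The last chamber changes once every $b^{d-1}$ steps. It only grows, and it gives each state the floor or ceiling of that state's quota in the chamber, so no state loses more than one seat at a change. It contributes at most $n/b^{d-1}\le b$. The rate is therefore at most $db$, and section \ref{repair} completes the proof of Theorem 1(a).

\section{Schedules for Equal States.}\label{schedules}
Every chamber causes losses of its own, so chambers alone cannot prove Theorem 2 when $r$ is fixed and $n$ grows. We need a way to make the same lost seats serve many scales at once. We work first with $N$ equal states.

A schedule of order $N$ is an $N\times N$ integer matrix in which every row and every column sums to 1. The columns are states, and each row lists the changes made when one seat is added to the House. Let $F(k,t)$ be the sum of the entries in the first $k$ columns and the first $t$ rows. The error of the schedule is the largest value of $|F(k,t)-kt/N|$. We call rows and columns lines. The weight of the schedule is the largest total, in absolute value, of the negative entries in a line. Schedules can be multiplied with no increase in weight.

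\emph{Let $A$ and $A'$ be schedules of orders $N$ and $N'$, with errors $\epsilon$ and $\epsilon'$, and with weights at most an integer $w$. Then there is a schedule of order $NN'$ with error at most $\epsilon+\epsilon'+1$ and weight at most $w$.}

Write each entry of each matrix as a string of plus signs or of minus signs. If some row has fewer than $w$ minus signs, then so does some column, and we add a plus and a minus where they cross. We repeat this until every line has exactly $w$ minus signs and $w+1$ plus signs.

Each line can now be read as a walk from 0 to 1 with unit steps. For each two adjacent integers, pair the first step between them with the second, the third with the fourth, and so on. This produces $w$ pairs of opposite signs and leaves one plus sign unpaired. An initial part of the walk that ends at $\alpha$ crosses a unit interval an odd number of times exactly when that interval lies between 0 and $\alpha$. So the initial part consists of complete pairs and $|\alpha|$ leftover signs, all with the sign of $\alpha$.

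For every column $i$ of $A$ and every row $u$ of $A'$, match the signs of these two lines one to one, plus with plus, minus with minus, and pairs with pairs. When a sign in row $y$ of $A$ is matched with a sign in column $z$ of $A'$, put one copy of that sign in row $(u-1)N+y$ and column $(i-1)N'+z$ of a new matrix. Each row of the new matrix receives exactly the signs of a row of $A$, and each column receives exactly the signs of a column of $A'$. The new matrix is therefore a schedule of weight at most $w$.

To find its error, let $F$, $F'$, and $F''$ be the corner sums of $A$, $A'$, and the new matrix. Write $k=iN'+z$ and $t=uN+y$, with $0\le i<N$, $0\le z\le N'$, $0\le u<N'$, and $0\le y\le N$. Then
\begin{eqnarray}
F''(k,t)&=&iu+F(i,y)+F'(z,u)+\sigma,\nonumber\\
\frac{kt}{NN'}&=&iu+\frac{iy}N+\frac{zu}{N'}+\frac{yz}{NN'} .
\end{eqnarray}
Here $\sigma$ is the sum of the matched signs that lie both in the first $y$ entries of column $i+1$ of $A$ and in the first $z$ entries of row $u+1$ of $A'$. These two initial parts have sums $\alpha=F(i+1,y)-F(i,y)$ and $\gamma=F'(z,u+1)-F'(z,u)$. A sign counted in $\sigma$ is canceled by its partner unless it is a leftover sign in one of the two parts. Hence
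\begin{equation}
\min(\alpha,0)+\min(\gamma,0)\le\sigma\le\max(\alpha,0)+\max(\gamma,0).
\end{equation}
Now $F(i,y)+\max(\alpha,0)$ is the larger of $F(i,y)$ and $F(i+1,y)$, so it is at most $(i+1)y/N+\epsilon$. Likewise $F(i,y)+\min(\alpha,0)\ge iy/N-\epsilon$. Treating $F'$ in the same way, we obtain
\begin{equation}
-\epsilon-\epsilon'-\frac{yz}{NN'}\le F''(k,t)-\frac{kt}{NN'}\le\epsilon+\epsilon'+\frac yN+\frac z{N'}-\frac{yz}{NN'} .
\end{equation}
Since $y/N$ and $z/N'$ lie in $[0,1]$, the error is at most $\epsilon+\epsilon'+1$.

\section{Spreading the Losses Evenly.}\label{balanced}
Each multiplication costs one extra seat of error. To make that cost negligible we multiply schedules that already contain many chambers. The losses in section \ref{chambers} can be concentrated in a few rows and columns, so we must first spread them out.

\emph{For all integers $b\ge2$ and $g\ge1$, there is a schedule of order $N=b^g$ with error at most $g/2+1/3$ and weight at most $26g^2b$.}

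We reapportion each chamber gradually, behind a front that sweeps across the states, and we let the rounding point drift slowly so that no state is affected too often. For $0<j<g$ and $0\le t<N$, write $t=ub^j+y$ with $0\le y<b^j$. The $j$th front is at $\pi_j(t)=yb^{g-j}+u$. This rotates the base-$b$ digits of $t$, so $\pi_j$ is a permutation of $0,\dots,N-1$. For $0\le k\le N$, the $j$th clock reads
\begin{equation}
\tau_j(k,t)=\begin{cases}(u+1)b^j&\text{if }k<\pi_j(t),\\ ub^j&\text{if }k\ge\pi_j(t),\end{cases}
\end{equation}
and $\tau_j(k,N)=N$. We also set $\tau_0=t$ and $\tau_g=0$ for all $0\le t\le N$. Every clock is nondecreasing in $t$ and lies in $[0,N]$. For $0\le j<g$, the clocks $\tau_j$ and $\tau_{j+1}$ lie in a common closed interval between consecutive multiples of $b^{j+1}$. Their difference is therefore a multiple of $b^j$ of absolute value at most $b^{j+1}$. Define
\begin{equation}
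F(k,t)=\sum_{j=0}^{g-1}\left[\frac{k(\tau_j-\tau_{j+1})}N+\frac{\tau_{j+1}}{3gN}\right].
\end{equation}
Substitution gives $F(0,t)=F(k,0)=0$, $F(N,t)=t$, and $F(k,N)=k$. So the numbers
\begin{equation}\label{entry}
F(k+1,t+1)-F(k,t+1)-F(k+1,t)+F(k,t),\qquad0\le k,t<N,
\end{equation}
are the entries of a schedule with corner sums $F$. Before rounding, the $g$ terms of $F$ add up to $kt/N$ plus a number in $[0,1/3]$. The error is therefore at most $g/2+1/3$. It follows that each entry, being an integer, has absolute value at most $2g+1\le3g$.

It remains to bound the weight. We call the entry in Eq.~(\ref{entry}) exceptional if some front is at $k+1$ at time $t$ or $t+1$. Since the $\pi_j$ are permutations, each line has at most $2g$ exceptional entries, and their absolute values total at most $6g^2$.

For any other entry, the clocks agree at $k$ and $k+1$ at both times. For a pair $P=(\tau,\tau')$, put
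\begin{equation}
\phi(k,P)=\left[\frac{(k+1)(\tau-\tau')}N+\frac{\tau'}{3gN}\right]-\left[\frac{k(\tau-\tau')}N+\frac{\tau'}{3gN}\right].
\end{equation}
With $P_j=(\tau_j,\tau_{j+1})$, the entry equals
\begin{equation}\label{ordinary}
\sum_{j=0}^{g-1}\Bigl(\phi\bigl(k,P_j(k,t+1)\bigr)-\phi\bigl(k,P_j(k,t)\bigr)\Bigr).
\end{equation}
Here $|\phi|\le1$, so the $j$th term has absolute value at most 2. It vanishes unless $P_j$ changes between the two times and $\phi$ is nonzero for one of its two values. We count how often this happens in a line.

In row $t$, the clock $\tau_j$ changes on at most two intervals of at most $b^{g-j}$ columns each. Indeed, for $0<j<g$ the front advances by $b^{g-j}$ columns unless $y=b^j-1$, and in that case the changes are confined to the first and the last $b^{g-j}$ columns. The clock $\tau_0$ changes on all $b^g$ columns, and $\tau_g$ never changes. So $P_j$ changes on at most four intervals of at most $b^{g-j}$ columns. As $k$ varies, $P_j$ takes at most three values at each of the two times. For each of these six values, $\phi$ is nonzero on at most $b$ columns of each interval, because the number being rounded is linear in $k$ and changes by at most $b$ across the interval. The $j$th term is therefore nonzero at most $24b$ times in a row.

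In column $k$, each value of $P_j$ is entered at most once and left at most once, because the clocks are nondecreasing. The difference $\tau_j-\tau_{j+1}$ has at most $2b$ nonzero values. For each of them, $\phi\ne0$ confines $\tau_{j+1}/(3gN)$, modulo 1, to a half-open arc of length at most $b^{j+1}/N$. Since $\tau_{j+1}$ is a multiple of $b^{j+1}$ in $[0,N]$, this leaves at most $3g$ values of $\tau_{j+1}$. The $j$th term is therefore nonzero at most $12gb$ times in a column.

Adding over $j$, the absolute values of the entries in any line total at most $6g^2+48g^2b\le51g^2b$. The negative entries account for less than half of this total, so the weight is at most $26g^2b$.

\section{The Least Size Bias at a Given Rate.}\label{curve}
We can now prove the upper bound in Theorem 2. For large $r$ put
\begin{equation}
g=\lceil\log r\rceil,\qquad b=\Bigl\lfloor\frac{r-5}{26g^2}\Bigr\rfloor,\qquad d=\Bigl\lceil\frac{\log n}{\log b}\Bigr\rceil .
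\end{equation}
Write $d$ as a sum of $\lceil d/g\rceil$ positive integers, each at most $g$. Take the schedule of section \ref{balanced} for each of these exponents, and multiply them as in section \ref{schedules}. The result has order $N=b^d\ge n$, weight at most $r-5$, and error
\begin{equation}\label{upcurve}
\epsilon\le\frac d2+\frac43\Bigl\lceil\frac dg\Bigr\rceil=\left(\frac12+O\Bigl(\frac{\log\log r}{\log r}\Bigr)\right)\frac{\log n}{\log r}+O(1).
\end{equation}
Repeating its rows periodically defines $F(k,H)$ for every $H$, with the same error.

Given any census of $n$ states, write $X_k=K_k/N+\eta_k$, where $K_k$ is an integer and $0\le\eta_k<1/N$. Give the first $k$ states
\begin{equation}
F(K_k,H)+[H\eta_k]
\end{equation}
seats in all. This is 0 for $k=0$ and $H$ for $k=n$, and $|E_k|\le\epsilon+1/2$. The first term gives each state a block of columns of the schedule, so it causes a loss of at most $r-5$ per step. Each unit increase in a second term transfers one seat between neighbors, and in the long run there are $\sum_k\eta_k\le1$ such increases per step. The Alabama rate is at most $r-4$. Section \ref{repair} then gives a method with rate at most $r$ and size bias at most $\epsilon+1/2$, which completes the proof of Theorem 2.

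The result can also be stated without reference to seats. Consider finitely many points in $(0,1]^2$ carrying integer weights with total $n$. Their discrepancy is the supremum, over $x$ and $y$ in $[0,1]$, of the absolute difference between $nxy$ and the total weight in $(0,x]\times(0,y]$. When all weights are positive, Schmidt's theorem says that the discrepancy is at least a constant times $\log n$.

\emph{For all sufficiently large $r$ and all $n\ge2$, if the negative weights may total at most $rn$ in absolute value, then the infimum of the discrepancy is given by the right side of Eq.~(\ref{main}).}

For the upper bound, take the first $n$ rows of the schedule above and place the entry of its $k$th column and $t$th row at $(k/N,t/n)$. The discrepancy is at most $\epsilon+2$.

For the lower bound, take $n$ equal states, so that $m=n$, and let $s_c(H)$ be the weight in $((c-1)/n,c/n]\times(0,H/n]$. Every $|E_k(H)|$ with $H\le n$ is at most the discrepancy, and the total movement up to $H=n$ is at most $(2r+1)n$. Put $a=\lceil\log r\rceil$ and $\rho=\lceil4r+2\rceil$, and let $d$ be largest with $L=a^5R^d\le n$. There are at least $n/(2L)$ disjoint runs of $L$ steps, so one has movement at most $\rho L$. Equation (\ref{spread}) then gives Eq.~(\ref{lowcurve}) with the discrepancy in place of $B$. As before, that inequality is trivial if there is no such $d\ge0$.

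\section{The New States Paradox and Size Bias.}\label{newstates}
For the New States paradox we follow Hyman and Tideman in holding the divisor $D$ fixed while a state is admitted. In this section a method assigns seats to every finite list of populations, with no prescribed total, and size bias is measured with the quotas $v_c/D$.

\emph{Suppose that such a method always has size bias at most $B$, where $B\ge1/2$. Then for every $n$ there are $n$ states, and a new state, whose admission takes at least $n/(16B)-2B$ seats from the old states.}

Consider states with quotas $1.5,2.5,3.5,\dots$, each in its own family. In any country formed from them, each error $s_c-q_c$ is an odd multiple of $1/2$ of absolute value at most $2B$. So for a given number of states there are only finitely many possible lists of errors, taken in order of population. Ramsey's theorem says that if the subsets of a given finite size of an infinite set are divided into finitely many classes, then some infinite subset has all its subsets of that size in one class. Applying it twice, we find infinitely many states of which every $n$ have the same list of errors $y_1,\dots,y_n$ and every $n+1$ have the same list $x_1,\dots,x_{n+1}$.

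Consecutive errors add up to at most $2B$ in absolute value, so no more than $4B$ consecutive $x_i$ have the same sign. Each change of sign is a jump of at least 1. Therefore
\begin{equation}
\sum_{i=1}^n|x_i-y_i|+\sum_{i=1}^n|x_{i+1}-y_i|\ge\sum_{i=1}^n|x_{i+1}-x_i|\ge\frac n{4B}-1 .
\end{equation}
The first sum is the movement among the old states when the new state is the largest, and the second is the movement when it is the smallest. One of them is at least $n/(8B)-1/2$. The total error of the old states has absolute value at most $B$ before the admission and at most $2B$ after it, so their gains exceed their losses by at most $3B$. Their losses are thus at least $n/(16B)-1/4-3B/2\ge n/(16B)-2B$.

Cumulative rounding has size bias at most $1/2$ and takes at most one seat from each old state. So the least worst-case loss is of order $n$ for every fixed $B\ge1/2$. The populations supplied by Ramsey's theorem may be enormous.

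\section{Conclusion.}
Each family separately can be kept within half a seat of its quota at no cost in Alabama paradoxes. Keeping the small families together within a fixed $B$ seats costs on the order of $n^{1/\lfloor2B\rfloor}$ lost seats per added seat, for many states with distinct populations of comparable size, and apportionment by chambers attains this order. At a large permitted rate $r$, each multiplication of the number of states by $r$ adds about half a seat to the size bias that can be guaranteed.

These are asymptotic results. The lower bounds for the Alabama paradox use Houses large enough to put the states in different families, and their constants are too weak to say anything about 50 states and 435 seats. The upper bounds concern the average loss, not the loss at each single step. For bounded $r$ we have not determined the constant that multiplies $\log n$, a question that at $r=0$ is the counterpart of finding the best constant in Schmidt's theorem.

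\begin{thebibliography}{99}
\bibitem{BY} M. L. Balinski and H. P. Young, \emph{Fair Representation: Meeting the Ideal of One Man, One Vote}, 2nd ed. (Brookings Institution Press, Washington, 2001).
\bibitem{HT} R. Hyman and N. Tideman, ``A new perspective on impartial and unbiased apportionment,'' arXiv:2201.11787.
\bibitem{JL} S. Janson and S. Linusson, ``The probability of the Alabama paradox,'' J. Appl. Probab. \textbf{49}, 773--794 (2012).
\bibitem{SPDD} K. Schuster, F. Pukelsheim, M. Drton, and N. R. Draper, ``Seat biases of apportionment methods for proportional representation,'' Electoral Studies \textbf{22}, 651--676 (2003).
\bibitem{Schmidt} W. M. Schmidt, ``Irregularities of distribution, VII,'' Acta Arith. \textbf{21}, 45--50 (1972).
\bibitem{Larcher} G. Larcher, ``On the star discrepancy of sequences in the unit interval,'' arXiv:1407.2094.
\bibitem{SV} G. Smirnov and R. Vershynin, ``Improving discrepancy by moving a few points,'' arXiv:2503.04100.
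\bibitem{Gupta} A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla, ``Online discrepancy with recourse for vectors and graphs,'' arXiv:2111.06308.
\bibitem{TW} R. Tijdeman and G. Wagner, ``A sequence has almost nowhere small discrepancy,'' Monatsh. Math. \textbf{90}, 315--329 (1980).
\bibitem{FS} M. L. Fredman and M. E. Saks, ``The cell probe complexity of dynamic data structures,'' in \emph{Proceedings of the 21st ACM Symposium on Theory of Computing} (1989), pp. 345--354.
\bibitem{Grimmett} G. Grimmett, ``Stochastic apportionment,'' Amer. Math. Monthly \textbf{111}, 299--307 (2004).
\bibitem{BS} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' J. Algorithms \textbf{1}, 301--358 (1980).
\bibitem{Faure} H. Faure, ``Discr\'epances de suites associ\'ees \`a un syst\`eme de num\'eration (en dimension un),'' Bull. Soc. Math. France \textbf{109}, 143--182 (1981).
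\bibitem{Berger} A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein, ``Memoryless worker-task assignment with polylogarithmic switching cost,'' in \emph{Proceedings of the 49th International Colloquium on Automata, Languages, and Programming} (2022).
\end{thebibliography}

\end{document}
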